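# Covariate-Shift Correction without Smoothness for Almost Every Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for importance weighting in a latent space assume that the latent density ratio or the link function is smooth. We show that both assumptions can be dropped for almost every representation. Let the response depend on $p$ covariates through a $d$-dimensional linear map and an arbitrary measurable link. Let the source and target densities be arbitrary apart from bounds and overlap. If $p\ge5d$, then for almost every such map, target means can be estimated with mean squared error $O(1/n)$, uniformly over links. The map, the link and both densities are unknown. When the map or the source density is given, $p>2d$ suffices, and a given map may be nonlinear. The rate is unattainable for $p<2d$. We also prove that original-space weighting never attains it, and we find the minimax rate for estimating the latent ratio.

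## 1 Introduction

Under covariate shift, labels are observed in a source population and a predictor is needed for a target population with a different covariate law. Importance weighting corrects the source risk by the ratio of the two covariate densities (Shimodaira, 2000). If the response depends on the covariates only through a low-dimensional representation, the ratio of the two latent densities suffices (Stojanov et al., 2019).

Jiao et al. (2026) analyze this idea for learned representations. Their main rate assumes an exactly sufficient fitted map, a Hölder link and a Hölder latent log ratio. They note that regularity of the original ratio does not give the last condition. Their $n^{-1}$ risk expansion needs weights accurate to $o(n^{-1/2})$, which they verify in a parametric model with much more target than source data. This leaves a basic question: does a sufficient representation help by itself, or only together with added regularity?

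In the worst case it does not help. Without smoothness, no estimator of a target mean is uniformly consistent, even in one dimension (Robins and Ritov, 1997). We show that this obstruction requires an exact alignment between the shift and the representation. We fix arbitrary source and target densities and let the linear part of the representation range over a ball of any radius. The link is then chosen adversarially. For almost every point of the ball, the parametric rate is attainable, although neither the regression function nor the original-space ratio can be estimated uniformly consistently. Our contributions are as follows.

- *The parametric rate with a learned representation.* For $p\ge5d$, a polynomial-time algorithm has mean squared error $O(1/n)$ for almost every unknown linear representation. It needs no smoothness, identifiability or signal strength. It yields confidence intervals and predictors with excess risk $O(1/n)$ at equal source and target sample sizes.
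- *A sharp dimension threshold.* If the representation or the source density is given, the parametric rate is attainable for $p>2d$ and unattainable for $p<2d$.
- *A separation from original-space weighting.* Every weighting scheme that uses neither labels nor the representation loses a power of $n$.
- *Nonlinear representations.* The minimax $L^1$ rate for the latent ratio is $n^{-(p-d)/(2p)}$. For an unknown member of a parametric nonlinear class, one set of weights has mean squared error $\widetilde O(n^{-1+d/p})$.

Table 1 summarizes the bounds. Here $H_n$ is the metric entropy of the representation class plus $\log n$.

| Method | Representation | Source density | Dimensions | Risk |
|---|---|---|---|---|
| Theorem 7(i) | learned, linear | unknown | $p\ge5d$ | $O(n^{-1})$ |
| Theorem 7(ii) | learned, linear | known | $p>2d$ | $O(n^{-1})$ |
| Theorem 6 | given, nonlinear | unknown | $p>2d$ | $O(n^{-1})$ |
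| Theorem 4(ii) | unknown, nonlinear | unknown | $p>d$ | $O((H_n/n)^{1-d/p})$ |
| Any original-space weights | unused | known | $p>d$ | $\gtrsim n^{-1+d/(2p-d)}/\log n$ |
| Any method | given | known | $p<2d$ | $\gtrsim n^{-2(1-d/p)}$ |

**Table 1:** Mean squared error for a target mean, maximized over links and averaged over representations.

### 1.1 Related Work

*Root-$n$ estimation of target means.* Over Hölder classes, the parametric rate requires the smoothness indices of the regression function and the ratio to sum to at least half the dimension (Robins et al., 2008, 2009). Methods for black-box learners need approximation or convergence rates for the nuisance functions (Chernozhukov et al., 2018; Gu et al., 2026). Celentano and Wainwright (2023) and Chen et al. (2024) dispense with consistent nuisance estimates in generalized linear models with Gaussian or similar designs. Our links and densities are unrestricted measurable functions within fixed bounds. In exchange, the guarantee excludes a null set of representations.

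*Balancing weights.* The closest method is approximate residual balancing (Athey et al., 2018; see also Hirshberg and Wager, 2021). It pairs an $\ell^\infty$ bound on imbalance with an $\ell^1$ bound on regression error, and we use the same pairing. Its sparse-approximation requirement fails here, since the link may have all its energy at frequencies that cannot be estimated. Lemma 3 is the standard online-learning argument behind dense model theorems (Reingold et al., 2008), in the spirit of multiaccuracy for covariate shift (Kim et al., 2022).

*Generic projections.* Almost every projection of a square-integrable density gains $(p-d)/2$ derivatives. This is classical, going back to Marstrand and Kaufman; see Peres and Schlag (2000) and Mattila (2015). Lemma 13(i) is a version of that fact. Perturbing a nonlinear map by a random linear one is the method of prevalence (Hunt et al., 1992), and our risk is a smoothed analysis in the sense of Spielman and Teng (2004). Hall and Li (1993) used typical projections to justify the linearity condition in sufficient dimension reduction. Projection smoothing alone does not handle an unknown representation. A map fitted to labels need not be generic, and a rough source density creates spurious frequencies in the data. Theorem 7 overcomes both difficulties.

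### 1.2 Outline

Section 2 gives the model and the algorithm. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notation.* Fix $1\le d<p$, $\mathcal X=[0,1]^p$ and $K=[1/4,3/4]^p$. Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$, and write $a[\xi]=\int a\,e_{-\xi}$ for the Fourier coefficients of a function on a unit cube. Unmarked $L^s$ norms use Lebesgue measure. Constants $c,C$ may depend on $p,d$ and the fixed quantities in the assumptions. They do not depend on $n$, the densities or the link. The symbol $\widetilde O$ hides powers of $\log n$.

The algorithm uses at most four labeled source folds and two unlabeled target folds, each of size $n\ge2$. We take $n$ to be a power of two, which discards at most half the data.

### 2.2 Covariate Shift and Generic Representations

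**Assumption 1.** The source and target covariates have densities $f$ and $q$ on $\mathcal X$, with $L^{-1}\le f\le L$ and $q\le L\mathbf 1_K$ for a known $L\ge2^{p+1}$.

In the upper bounds, $K$ may be any fixed compact subset of the open cube.

**Assumption 2.** Labels lie in $\{0,1\}$, and in both domains
$$\eta(x):=P(Y=1\mid X=x)=g(R_A(x)),\qquad R_A(x)=R_0(x)+Ax .$$
The link $g:\mathbb R^d\to[0,1]$ and the bounded map $R_0:\mathcal X\to\mathbb R^d$ are measurable. The matrix $A$ lies in a closed ball $\mathcal A\subset\mathbb R^{d\times p}$ of positive radius, all of whose elements have rank $d$.

For example, $R_0$ may be a network and $Ax$ a skip connection. After a fixed rescaling, $R_A$ takes values in $(-1/2,1/2)^d$. For a function $a$ on $\mathcal X$, let $a_A$ be the density of the pushforward of $a(x)dx$ under $R_A$. It exists for almost every $A$ by Lemma 13. The latent ratio is $r_A=q_A/f_A$.

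For a known measurable $z:\mathcal X\to[0,1]$, we estimate $\psi=\mathbb E_{\mathcal T}[z(X)Y]$ with risk
$$\mathcal E_n(A)=\sup_g\mathbb E(\hat\psi-\psi)^2 .$$
Let $\mathbb E_A$ denote the uniform average over $\mathcal A$. Our bounds on $\mathcal E_n$ come from measurable majorants and minorants.

The order of the choices matters. The functions $f,q,z,R_0$ are fixed first and may depend on $\mathcal A$. The link is chosen last and may depend on $A$ and $n$. The shift can therefore be aligned with the center of a small ball, in which case ignoring it causes a bias of constant order.

### 2.3 Estimate the Weights

Let $\Phi$ be a finite set of functions $\mathcal X\to[-1,1]$, closed under negation. Given source covariates $X_i$ and target covariates $X_i'$, define recursively
$$\lambda_i(\phi)\propto\exp\Big(\gamma\sum_{j<i}\Delta_j(\phi)\Big),\qquad \bar\phi_i=\sum_{\phi\in\Phi}\lambda_i(\phi)\phi,\qquad w_i=L^2\mathbf 1\{\bar\phi_i>0\},$$
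$$\Delta_i(\phi)=z(X_i')\phi(X_i')-w_i(X_i)\phi(X_i).$$
Here $\lambda_i$ is a probability vector and $\gamma=(1+L^2)^{-1}\sqrt{2\log|\Phi|/n}$. For a sufficiently large constant $C_0$, put
$$\hat w=\frac1n\sum_{i=1}^nw_i,\qquad \mu=zq-\hat wf,\qquad \epsilon=C_0\sqrt{\frac{\log(n|\Phi|)}n}. \tag{1}$$
The function $\mu$ is the imbalance left by the weights. It satisfies $|\mu|\le L^2f$.

**Lemma 3.** With probability at least $1-n^{-2}$, $\max_{\phi\in\Phi}|\int\phi\mu|\le\epsilon/4$.

We use the real and imaginary parts, with both signs, of one of two families.

- $\Phi_{\rm amb}$ uses $e_\xi$ for $\xi\in\mathbb Z^p$ with $|\xi|\le n^{3/p}$.
- $\Phi_{\rm lat}$ uses $e_k\circ R$ for $k\in\mathbb Z^d$ with $|k|\le n^2$. The map $R$ ranges over a minimal $n^{-3}$-net, in the supremum norm, of $\{R_0+Ax:R_0\in\mathcal F,\ A\in\mathcal A\}$, where $\mathcal F$ is a known class containing $R_0$.

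The weights use neither labels nor the true $A$, even when $A$ is given. Hence $\mu$ is independent of $A$.

### 2.4 Learn the Representation

This stage returns a cutoff $\chi$ and an estimate $\hat F$ of $F=\chi\eta$.

Suppose first that $R_0=0$ and $A$ is unknown. Since $A$ need not be identifiable, we learn the frequencies carried by its row space. Fix $\chi\in C_c^\infty((0,1)^p)$ with $0\le\chi\le1$, $\chi=1$ on $K$, and $\|\partial^\alpha\chi\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$. Such Gevrey cutoffs are standard. On a fresh source fold compute
$$\tilde F[\xi]=\frac1n\sum_{i=1}^n\hat v(X_i)\chi(X_i)Y_ie_{-\xi}(X_i)\quad(|\xi|\le\Omega),\qquad \hat F=\sum_{\xi\in T}\tilde F[\xi]e_\xi . \tag{2}$$
Put $\rho=C_1\log^2n$ and $N(\omega)=\lceil C_2\rho^{p-d}\omega^d\rceil$, with constants fixed in Appendix A.5.

*Rule U (unknown source density).* Obtain $\hat v$ by running Section 2.3 on a separate fold, with $\Phi_{\rm amb}$, $z=1$ and simulated uniform target points. Take $\Omega=n^{4/(3p)}$. Let $T$ index the $N(\Omega)$ largest values of $|\tilde F[\xi]|$, or all of them if there are fewer.

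*Rule K (known source density).* Take $\hat v=1/f$, $\Omega=n^{2/p}$ and $T=\{\xi:|\tilde F[\xi]|>2\epsilon\}$.

If $R_A$ is given, possibly nonlinear, we work directly with $U=R_A(X)$.

*Rule G (given representation).* On one source fold, compute the empirical Fourier coefficients of $f_A$ for $|k|\le n^2$. Let $\hat f$ be the series that keeps those of modulus above $2\epsilon$. Set $\chi=\mathbf 1\{\hat f\ge c_0/2\}$, with $c_0$ from Assumption 5. On another fold compute
$$\hat G=\sum_{|k|\le n^{1/d}}\Big\{\frac1n\sum_{i=1}^n\frac{\chi(U_i)Y_i}{\hat f(U_i)}e_{-k}(U_i)\Big\}e_k .$$
Return $\hat F=\hat G\circ R_A$ and the cutoff $\chi\circ R_A$, also written $\chi$.

### 2.5 Correct the Weighted Mean

On fresh folds, compute
$$\hat\psi=\operatorname{Re}\Big\{\frac1n\sum_{i=1}^nz(X_i')\hat F(X_i')+\frac1n\sum_{i=1}^n\hat w(X_i)\big(\chi(X_i)Y_i-\hat F(X_i)\big)\Big\}. \tag{3}$$

**Algorithm 1: Balancing with a latent correction**

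1. Compute $\hat w$ by (1). Use $\Phi_{\rm amb}$ for Rules U and K, and $\Phi_{\rm lat}$ with $\mathcal F=\{R_0\}$ for Rule G.
2. Compute $\chi$ and $\hat F$ by the chosen rule.
3. Return (3), projected onto $[0,1]$.

Given the first two stages, the expression in braces has mean $\psi-\mathrm{Bias}$, where
$$\mathrm{Bias}=\int\mu\,(F-\hat F)+\int(1-\chi)z\eta q,\qquad \mathrm{Variance}\le\frac Cn\Big(1+\int|\hat F|^2f\Big). \tag{4}$$

## 3 Convergence Analysis

Assumptions 1 and 2 hold throughout.

### 3.1 Nonlinear Representations

**Theorem 4.**

(i) If $R_A$ is given, there is an estimator $\hat r$ of the latent ratio with
$$\mathbb E_A\mathbb E\,\|\hat r-r_A\|_{L^1(f_A)}^2\le Cn^{-(1-d/p)} .$$

(ii) Suppose only that $R_0\in\mathcal F$ is known. Let $H_n=\log(n|\Phi_{\rm lat}|)$. The weights (1) for $\Phi_{\rm lat}$ and the estimator $\hat\psi=n^{-1}\sum_i\hat w(X_i)Y_i$, computed on a fresh fold, satisfy
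$$\mathbb E_A\mathcal E_n(A)\le C(H_n/n)^{1-d/p}.$$

The loss in (i) is the one entering the oracle inequality of Jiao et al. (2026). Its rate equals their Hölder rate $n^{-\beta/(2\beta+d)}$ at $\beta=(p-d)/2$, so each discarded coordinate is worth half a derivative. In (ii), $H_n=O(\log n)$ for a fixed network architecture with bounded parameters.

To reach the parametric rate with a given nonlinear map, we add one condition.

**Assumption 5.** For a known $c_0>0$ and almost every $A$, $f_A\ge c_0$ almost everywhere on $\{q_A>0\}$.

This is automatic when $R_0=0$, because $K$ lies in the interior of $\mathcal X$.

**Theorem 6.** If $p>2d$ and Assumption 5 holds, Algorithm 1 with Rule G satisfies
$$\mathbb E_A\Big[\sup_n\,n\,\mathcal E_n(A)\Big]\le C. \tag{5}$$

Inequality (5) bounds the average risk by $C/n$. It also gives, for almost every $A$, a finite $C(A)$ such that the mean squared error is at most $C(A)/n$ for all $n$ and all links.

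### 3.2 The Parametric Rate with a Learned Representation

The main result is the following.

**Theorem 7.** Let $R_0=0$ and let $A$, $g$ and $q$ be unknown. Algorithm 1 satisfies (5) in each of these cases:

(i) $f$ is unknown, $p\ge5d$, and Rule U is used;

(ii) $f$ is known, $p>2d$, and Rule K is used.

The running time is polynomial in $n$, with an exponent that does not depend on $p$ or $d$. The proof is in Appendix A.5.

The spectrum of $F$ lies near the row space of $A$. Balancing makes $\mu$ small at low frequencies, where $F$ can also be estimated. At high frequencies $\mu$ may be large, but it is independent of $A$, so a generic row space misses almost all of its energy. The same argument, applied to $1-\hat vf$, controls the spurious frequencies caused by the source density.

**Corollary 8.** Let $\mathbf z:\mathcal X\to\mathbb R^k$ be a fixed bounded measurable feature map with $\mathbb E_{\mathcal T}\mathbf z\mathbf z^\top\succeq cI$. Let $\Theta\subset\mathbb R^k$ be compact and convex, and let $\mathcal R_{\mathcal T}(\theta)$ be the target logistic risk of the score $\theta^\top\mathbf z$. Under Theorem 6 or 7, there is an estimator $\hat\theta$ with
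$$\mathbb E_A\Big[\sup_n\,n\sup_g\mathbb E\big\{\mathcal R_{\mathcal T}(\hat\theta)-\min_\Theta\mathcal R_{\mathcal T}\big\}\Big]\le C .$$
The logistic model may be misspecified.

**Corollary 9.** Under Theorem 7(i), take $z=1$ and fix $0<\delta<1/2$. Let $\hat\sigma^2$ be the sum of the sample variances of the real parts of the two sets of summands in (3). For almost every $A$, $\sqrt n(\hat\psi-\psi)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$, uniformly over links with $\delta\le g\le1-\delta$.

## 4 Comparisons

In this section $R_0=0$, $z=1$, and $f=1$ is known. There are $n$ observations from each domain, with $n$ sufficiently large. Suprema over $q$ are taken under Assumption 1. The proofs are in Appendix A.7.

### 4.1 Worst-Case Representations

The argument of Robins and Ritov (1997) shows that an exceptional set cannot be avoided.

**Proposition 10.** For each fixed and known $A$, every estimator has $\sup_q\mathcal E_n(A)\ge c$.

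### 4.2 Original-Space Weights without Representation

**Theorem 11.** Let $\hat\psi=w_0+n^{-1}\sum_iw_iY_i$. The $w_i$ may depend on all source and target covariates, but not on the labels or on $A$. Then
$$\sup_q\mathbb E_A\mathcal E_n(A)\ge c\,\frac{n^{-1+d/(2p-d)}}{\log n}.$$

This class includes estimated density ratios, self-normalized weights, kernel mean matching and nearest-neighbor matching. Together with Theorems 6 and 7, the bound shows that using the representation gains a power of $n$ over all of them.

### 4.3 The Dimension Threshold

**Theorem 12.** Suppose $A$ is given.

(i) Every ratio estimator has $\sup_q\mathbb E_A\mathbb E\|\hat r-r_A\|^2_{L^1(f_A)}\ge cn^{-(1-d/p)}$.

(ii) If $p<2d$, every estimator of $\psi$ has $\sup_q\mathbb E_A\mathcal E_n(A)\ge cn^{-2(1-d/p)}$.

Thus Theorem 4(i) is optimal, and the threshold $2d$ in Theorems 6 and 7(ii) cannot be lowered. The order $1/n$ itself is unimprovable, already for constant links.

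## 5 Conclusion

Smoothness assumptions in latent covariate-shift correction guard against a null set of representations. Outside that set, sufficiency and overlap give the parametric rate once enough coordinates are discarded, and a linear representation need not be known.

When both the representation and the source density are unknown, we locate the threshold only between $2d$ and $5d$. The boundary $p=2d$, the optimal leading constant, and the parametric rate for unknown nonlinear maps remain open. Our constants depend on $p$ and on the radius of $\mathcal A$, so the results concern fixed dimension.

## Appendix A

All estimators in the upper bounds are bounded. Events of probability $O(n^{-2})$ are therefore negligible, and we may assume that $n$ is large and $\epsilon\le1$.

### A.1 Proof of Lemma 3

We have $|\Delta_i|\le b:=1+L^2$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
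$$\max_\phi\sum_i\Delta_i(\phi)\le\sum_i\Delta_i(\bar\phi_i)+b\sqrt{2n\log|\Phi|}.$$
Given the past, $\Delta_i(\phi)$ has mean $\int\phi(zq-w_if)$, and the average of these means is $\int\phi\mu$. Since $0\le zq\le L^2f$, the choice of $w_i$ gives $\bar\phi_i(zq-w_if)\le0$ pointwise. Hence $\Delta_i(\bar\phi_i)$ has nonpositive conditional mean.

Apply Azuma's inequality to the $|\Phi|+1$ resulting martingales. With probability at least $1-n^{-2}$, $\int\phi\mu\le Cb\sqrt{\log(n|\Phi|)/n}$ for all $\phi\in\Phi$. Closure under negation gives the absolute value. ∎

### A.2 A Smoothing Lemma

The uniform law on $\mathcal A$ is at most a constant times the law of a standard Gaussian matrix. We use this domination here and in Appendix A.5.

**Lemma 13.**

(i) If $a\in L^2(\mathcal X)$ does not depend on $A$ and $k\in\mathbb R^d\setminus\{0\}$, then
$$\mathbb E_A\Big|\int a\,e_{-k}\circ R_A\Big|^2\le C|k|^{-p}\|a\|_2^2 .$$
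For $R_0=0$, this holds for every compactly supported $a\in L^2(\mathbb R^p)$. Since $\sum_{k\in\mathbb Z^d\setminus0}|k|^{-p}<\infty$, the density $a_A$ exists in $L^2$ for almost every $A$.

(ii) Let $n^{-1/2}\le\epsilon\le1$. Suppose random variables $b_k$, $k\in\mathbb Z^d$, satisfy $|b_k|\le C$, $\mathbb E|b_k|^2\le C|k|^{-p}$ for $k\ne0$, and $|b_k|\le3\epsilon$ for $|k|\le n^2$. Then $B=\sum_k|b_k|^2$ satisfies $\mathbb EB\le C\epsilon^{2(1-d/p)}$. If $p>2d$, then also $(\mathbb EB^2)^{1/2}\le C\epsilon^{2(1-d/p)}$.

*Proof.* (i) The integral is the Fourier transform of $a\cdot e_{-k}\circ R_0$ at $A^\top k$. For Gaussian $A$, this point has law $\mathcal N(0,|k|^2I_p)$, whose density is at most $|k|^{-p}$. Apply Plancherel's theorem.

(ii) Put $\omega=\epsilon^{-2/p}\le n$. Splitting at $|k|=\omega$ gives $\mathbb EB\le C(\epsilon^2\omega^d+\omega^{d-p})$, which is the first claim. For $p>2d$, Minkowski's inequality gives
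$$(\mathbb EB^2)^{1/2}\le\sum_k(\mathbb E|b_k|^4)^{1/2}\le C\epsilon^2\omega^d+C\epsilon\sum_{|k|>\omega}|k|^{-p/2}+C\sum_{|k|>n^2}|k|^{-p/2}.$$
The first two terms are $O(\epsilon^{2(1-d/p)})$. The last is $O(n^{2d-p})=O(1/n)$. ∎

### A.3 Proof of Theorem 4

(i) Let $\hat f,\hat q$ be the empirical Fourier series of $f_A,q_A$, truncated at $|k|\le n^{1/p}$. Each has integrated variance at most $Cn^{d/p-1}$. By Lemma 13(i), each has average integrated squared bias at most $Cn^{-(p-d)/p}$.

Let $\hat r(u)$ minimize $|\hat q(u)-t\hat f(u)|$ over $t\in[0,L^2]$. Comparison with $t=r_A(u)$ gives
$$|\hat r-r_A|f_A\le2|\hat q-q_A|+2L^2|\hat f-f_A| .$$
Integrate over the latent unit cube and apply Cauchy–Schwarz.

(ii) Replacing $R_A$ by the nearest net point changes $\mu_A[k]$ by $O(1/n)$ for $|k|\le n^2$. So on the event of Lemma 3,
$$|\mu_A[k]|\le\epsilon\qquad(|k|\le n^2). \tag{6}$$
Given $\hat w$, the variance is $O(1/n)$ and the bias has modulus $|\int g\mu_A|\le\|\mu_A\|_2$ for every link. Since $\mu$ is bounded and independent of $A$, both parts of Lemma 13 apply to $b_k=\mu_A[k]$. ∎

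### A.4 Proof of Theorem 6

Here $\epsilon^2\asymp\log n/n$. Work on the event that (6) holds and that all empirical coefficients of $f_A$ are within $\epsilon$ of their means. This event does not involve labels, and by Hoeffding's inequality it has probability $1-O(n^{-2})$.

On this event, a retained coefficient has error at most $\epsilon\le|f_A[k]|$. A discarded one has error $|f_A[k]|$, which is at most $3\epsilon$ when $|k|\le n^2$. So Lemma 13(ii) applies to the coefficients of both $\hat f-f_A$ and $\mu_A$, multiplied by the indicator of the event.

Let $\Pi$ be the projection onto frequencies $|k|\le n^{1/d}$. The conditional mean of $\hat G$ is $\bar G=\Pi(\chi gf_A/\hat f)$. Therefore
$$\Big|\int\mu_A(\chi g-\bar G)\Big|\le\|\mu_A-\Pi\mu_A\|_2+\frac2{c_0}\|\mu_A\|_2\|\hat f-f_A\|_2 .$$
Where $q_A>0$ and $\chi=0$, we have $|\hat f-f_A|\ge f_A/2\ge c_0/2$. Since $q_A\le L^2f_A$, the second bias term in (4) is at most $C\|\hat f-f_A\|_2^2$.

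For the stochastic terms, note that $\|f_A\|_\infty\ge1$ and $\|\mu_A\|_2^2+\|\bar G\|_2^2\le C\|f_A\|_2^2\le C\|f_A\|_\infty$. The quantity $\int\mu_A\hat G$ is a sample mean of $\chi Y(\Pi\mu_A)/\hat f$, so its variance is at most $C\|f_A\|_\infty^2/n$. The series $\hat G$ has $O(n)$ coefficients, each with variance $O(1/n)$. Hence $\mathbb E\int|\hat F|^2f\le C\|f_A\|_\infty^2$. Combining these bounds,
$$\mathcal E_n(A)\le\frac{C\|f_A\|_\infty^2}n+CD_n(A),$$
where $D_n(A)$ is the expectation, restricted to the event above, of
$$\|\mu_A-\Pi\mu_A\|_2^2+\|\mu_A\|_2^4+\|\hat f-f_A\|_2^4 .$$

As $p>2d$, Lemma 13 gives $(\mathbb E_A\|f_A\|_\infty^2)^{1/2}\le1+C\sum_{k\ne0}|k|^{-p/2}\le C$ and
$$\mathbb E_AD_n\le C\big(n^{-(p-d)/d}+\epsilon^{4(1-d/p)}\big)\le Cn^{-1-c}.$$
Summing over powers of two gives $\mathbb E_A\sum_nnD_n\le C$, and (5) follows. ∎

### A.5 Proof of Theorem 7

Let $V$ be the row space of $A$. Put
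$$S=\{\xi\in\mathbb Z^p:\operatorname{dist}(\xi,V)\le\rho\},\qquad S_\Omega=S\cap\{|\xi|\le\Omega\},\qquad F^S=\sum_{\xi\in S}F[\xi]e_\xi .$$

*Step 1: the spectrum of $F$ lies near $V$.* Let $\Delta_\perp$ be the Laplacian along $V^\perp$. The function $\eta$ is constant along $V^\perp$, so $\Delta_\perp^jF=(\Delta_\perp^j\chi)\eta$ as distributions. The right side is bounded by $(Cj^2)^{2j}$. Since $F$ is supported inside the open cube, Parseval's identity gives $\|F-F^S\|_2\le(Cj^2/\rho)^{2j}$. With $j=\lceil\log n\rceil$ and $C_1$ large,
$$\|F-F^S\|_2\le n^{-2}\quad\text{for every link.} \tag{7}$$

*Step 2: counting and genericity.* By a volume comparison, we can choose $C_2$ so that every translate of $S$ has at most $N(\omega)$ points in the ball $\{|\zeta|\le\omega\}$, for all $\omega\ge1$. Define
$$\Gamma_a(\omega,t)=\sum_{|\zeta|>\omega,\ \operatorname{dist}(\zeta,V)\le t}|a[\zeta]|^2 .$$
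For Gaussian $A$, the ratio $\operatorname{dist}(\zeta,V)^2/|\zeta|^2$ has the $\mathrm{Beta}((p-d)/2,d/2)$ law. Thus $\operatorname{dist}(\zeta,V)\le t$ has probability at most $C(t/|\zeta|)^{p-d}$. For $a$ independent of $A$, it follows that
$$\mathbb E_A\Gamma_a(\omega,t)\le C(t/\omega)^{p-d}\|a\|_2^2 . \tag{8}$$

*Step 3: reduction to the bias.* Put $\nu=1-\hat vf$. Both $\mu$ and $\nu$ are bounded and independent of $A$. The conditional mean of $\tilde F[\xi]$ is $F[\xi]-(\nu F)[\xi]$. By Lemma 3 and Hoeffding's inequality, the following hold with probability $1-O(n^{-2})$, uniformly in $A$ and $g$:

- $|\mu[\xi]|\le\epsilon$ and $|\nu[\xi]|\le\epsilon$ for $|\xi|\le n^{3/p}$;
- each $\tilde F[\xi]$ is within $\epsilon/2$ of its conditional mean.

Work on this event. Since $\chi=1$ on $K$ and $\|F\|_2\le1$, (4) and (7) give
$$|\mathrm{Bias}|\le\sum_{|\xi|\le\Omega}|\mu[\xi]|\,\big|F^S[\xi]-\hat F[\xi]\big|+\Gamma_\mu(\Omega,\rho)^{1/2}+Cn^{-2}. \tag{9}$$
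For each rule, we show that $\|\hat F\|_2\le C$ and that $|\mathrm{Bias}|\le B_n$. Here $B_n$ does not depend on the labels or the link, and
$$\mathbb E_A\mathbb EB_n^2\le Cn^{-1-c}. \tag{10}$$
Then $\mathcal E_n(A)\le C/n+\mathbb EB_n^2$, and summing (10) over powers of two proves (5).

*Step 4: Rule K.* Here $\nu=0$, so $|\tilde F[\xi]-F^S[\xi]|\le\epsilon$ for $|\xi|\le\Omega$. Thresholding gives $T\subset S$ and
$$|\hat F[\xi]-F^S[\xi]|\le\min(3\epsilon,|F^S[\xi]|)\qquad(|\xi|\le\Omega).$$
Hence $\|\hat F\|_2\le2$, and the sum in (9) is at most $3\epsilon\sum_{\xi\in S_\Omega}|\mu[\xi]|$.

Frequencies $|\xi|\le n^{1/p}$ contribute at most $\epsilon N(n^{1/p})=\widetilde O(n^{d/p-1/2})$ to $\sum_{S_\Omega}|\mu[\xi]|$. A shell $\omega<|\xi|\le2\omega$ contributes at most $\{N(2\omega)\Gamma_\mu(\omega,\rho)\}^{1/2}$. By (8), this has root mean square $\widetilde O(\omega^{d-p/2})$. Since $p>2d$, the dyadic shells above $n^{1/p}$ also sum to $\widetilde O(n^{d/p-1/2})$.

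Finally, (8) gives $\mathbb E_A\Gamma_\mu(n^{2/p},\rho)=\widetilde O(n^{-2(1-d/p)})$. So $\mathbb E_A\mathbb EB_n^2=\widetilde O(n^{-2(1-d/p)})$, which implies (10).

*Step 5: Rule U, spurious frequencies.* For $|\xi|\le\Omega$, Cauchy–Schwarz gives
$$|(\nu F^S)[\xi]|^2\le\sum_{\zeta\in\xi-S}|\nu[\zeta]|^2 .$$
Every $\zeta$ in this sum is within $\Omega+\rho$ of $V$. Split the sum at $|\zeta|=\Omega_1:=(n\Omega^{p-d})^{1/p}$, noting that $\Omega_1\le n^{3/p}$. Using (7),
$$\max_{|\xi|\le\Omega}|\tilde F[\xi]-F^S[\xi]|\le\tau:=C\epsilon+\big\{\epsilon^2N(\Omega_1)+\Gamma_\nu(\Omega_1,\Omega+\rho)\big\}^{1/2}.$$
Since $d/p\le1/5$, we have $\Omega^d\le n^{4/15}$. By (8),
$$\mathbb E_A\tau^2=\widetilde O\Big(\frac{\Omega_1^d}n+\Big(\frac\Omega{\Omega_1}\Big)^{p-d}\Big)=\widetilde O\big((\Omega^d/n)^{1-d/p}\big)=\widetilde O(n^{-44/75}).$$

*Step 6: Rule U, selection.* Suppose $\xi\in S_\Omega\setminus T$. Then $|T|=N(\Omega)\ge|S_\Omega|$, so $T$ contains some $\xi'\notin S$. Thus $|\tilde F[\xi]|\le|\tilde F[\xi']|\le\tau$, and $|F^S[\xi]|\le2\tau$.

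Among frequencies $|\xi|\le\Omega$, the error $F^S[\xi]-\hat F[\xi]$ is therefore at most $2\tau$ in modulus and vanishes outside $T\cup S_\Omega$. The sum in (9) is at most $4N(\Omega)\epsilon\tau$, whose mean square is
$$\widetilde O(n^{8/15-1-44/75})=\widetilde O(n^{-1-4/75}).$$
Also $\mathbb E_A\Gamma_\mu(\Omega,\rho)=\widetilde O(n^{-16/15})$. This proves (10). Bessel's inequality gives $\|\hat F\|_2\le\|\hat vfF\|_2+\epsilon\sqrt{N(\Omega)}\le C$, which completes the proof. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 8.* The target risk is
$$\mathcal R_{\mathcal T}(\theta)=\mathbb E_{\mathcal T}\log(1+e^{\theta^\top\mathbf z})-\theta^\top\mathbb E_{\mathcal T}[\mathbf zY].$$
Replace the first expectation by a target sample mean. Estimate the second by applying Algorithm 1 to the rescaled positive and negative parts of each coordinate of $\mathbf z$. Let $\hat\theta$ minimize the resulting function $\widehat{\mathcal R}$ over $\Theta$, and put $D=\sup_\Theta|\nabla\widehat{\mathcal R}-\nabla\mathcal R_{\mathcal T}|$.

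The risk is strongly convex on $\Theta$. If $\theta_{\mathcal T}$ is its minimizer, then
$$c|\hat\theta-\theta_{\mathcal T}|^2\le\mathcal R_{\mathcal T}(\hat\theta)-\mathcal R_{\mathcal T}(\theta_{\mathcal T})\le D|\hat\theta-\theta_{\mathcal T}| .$$
So the excess risk is at most $D^2/c$. The sample mean contributes $O(1/n)$ to $\mathbb ED^2$, by symmetrization, contraction and bounded differences. The remaining terms are covered by (5). ∎

*Proof of Corollary 9.* By (10), $n\mathbb EB_n^2\to0$ for almost every $A$. On the event of Step 3, $\int\hat w\chi f=1-\int\mu\chi\to1$, because $\chi$ has an absolutely convergent Fourier series. The conditional variance of a source summand is therefore at least
$$\delta(1-\delta)\Big(\int\hat w\chi f\Big)^2\ge c .$$
All summands have bounded conditional second moments and modulus at most $C\sqrt{N(\Omega)}=o(\sqrt n)$. The conditional Berry–Esseen bound gives asymptotic normality. Chebyshev's inequality gives consistency of $\hat\sigma^2$. Both bounds are uniform in $g$. The projection onto $[0,1]$ is inactive with probability tending to one. ∎

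### A.7 Proofs of the Comparison Results

*Proof of Proposition 10.* Let $q_0=2^p\mathbf 1_K$. Partition $\mathbb R^d$ into $M$ pairs of sets, all of equal probability for $AX$ under $q_0$. Let $G$ equal $s_k$ and $-s_k$ on the two sets of pair $k$, with independent uniform signs $s_k$. Take $q=q_0(1+G(Ax))$ and $g=\frac12\pm\frac14G$, so that $\psi=\frac12\pm\frac14$.

With probability at least $1-n^2/M$, no pair contains observations from both domains. On that event, the two hypotheses have the same mixture law. Let $M\to\infty$. ∎

*A common construction.* Take a nonzero smooth radial function on $\mathbb R^p$ supported in the ball of radius $1/4$. Apply the Laplacian $p$ times, convolve the result with itself, and normalize the supremum norm to one. Call this function $\varphi$, and construct $\vartheta$ on $\mathbb R^d$ in the same way.

Both Fourier transforms are nonnegative, radial and analytic, and vanish to order at least $4p$ at the origin. Hence $\int\vartheta(Ax)\varphi(x)dx=\int\hat\vartheta(k)\hat\varphi(A^\top k)dk>0$. By compactness of $\mathcal A$, there is $\delta_0>0$ with
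$$\int\vartheta(Ax+t)\varphi(x)\,dx\ge c\qquad(A\in\mathcal A,\ |t|\le\delta_0). \tag{11}$$

Tile $K$ by $M=(2h)^{-p}$ cubes of side $h$ with centers $x_j$. Put $\varphi_j(x)=\varphi((x-x_j)/h)$ and
$$q_s=2^p\Big(\mathbf 1_K+\sum_js_j\varphi_j\Big).$$
The signs $s_j$ are uniform, mutually independent and independent of $A$. Each $q_s$ satisfies Assumption 1, so averaging over $s$ gives a lower bound for $\sup_q\mathbb E_A$.

Every cube has $q_s$-mass $1/M$. Call a cube *hit* if it contains a target observation. The cube indices of the target sample are independent of $s$, and given these indices the sample depends only on the signs of hit cubes. We also use the volume bound
$$\#\{j:|Ax_j-u|\le th\}\le C_t\,h^{-(p-d)}\qquad(u\in\mathbb R^d,\ t>0). \tag{12}$$

*Proof of Theorem 11.* Choose $M\asymp n^{2p/(2p-d)}$, so that
$$M/n^2\asymp h^{p-d}\asymp n^{-1+d/(2p-d)}.$$
Let $W=\mathbb E\,n^{-1}\sum_{i\ge1}w_i^2$, where the expectation includes $s$. For $g=1/2$, label noise alone gives average risk at least $W/(4n)$. We may therefore assume $W\le c_1M/n$ for a small constant $c_1$.

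Define
$$\bar w_s(x)=\frac1n\sum_{i=1}^n\mathbb E[w_i\mid X_i=x,s],\qquad b_j=\mathbb E_s[s_j\bar w_s].$$
The sign of an unhit cube is independent of the data. The variables $s_j\mathbf 1\{j\text{ is hit}\}$ are orthogonal, have second moments at most $n/M$, and are independent of the source covariates. Bessel's inequality, conditional on $X_i$, gives $\sum_j\|b_j\|_2^2\le nW/M\le c_1$.

Let $\Psi(y)=\mathbb E_A\vartheta(Ay)$. For compactly supported $a\in L^2(\mathbb R^p)$, Fourier inversion and Lemma 13(i) give
$$\Big|\int\Psi a\Big|\le C\|a\|_2\int|\hat\vartheta(k)|\,|k|^{-p/2}dk\le C\|a\|_2 .$$
So $\Psi\in L^2(\mathbb R^p)$, and $\Psi_j(x)=\Psi((x-x_j)/h)$ satisfies $\sum_j\|\Psi_j\|_2^2\le C$. Put
$$Z(u)=\Lambda^{-1}\sum_js_j\vartheta\Big(\frac{u-Ax_j}h\Big),\qquad \Lambda^2=C_3h^{-(p-d)}\log n .$$
Since $b_j$ does not depend on $A$, (11) and Cauchy–Schwarz give
$$\mathbb E_A\mathbb E_s\int Z(Ax)(q_s-\bar w_s)\,dx=\Lambda^{-1}\sum_j\int\Psi_j(2^p\varphi_j-b_j)\ge\Lambda^{-1}(c-C\sqrt{c_1})\ge c'/\Lambda .$$

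Let $G$ be $Z$ clipped to $[-1,1]$. For large $C_3$, (12) and Hoeffding's inequality give $\mathbb E_s(G-Z)^2\le n^{-10}$ pointwise. As $\mathbb E_s\|\bar w_s\|_2^2\le W\le Cn$, the last display remains valid with $G$ in place of $Z$ and a smaller constant.

One of the links $\frac12\pm\frac14G$ produces a bias of modulus at least $\frac14|\int G(Ax)(q_s-\bar w_s)dx|$. By Jensen's inequality, the average risk is at least $c/\Lambda^2$. ∎

*Proof of Theorem 12(i).* Choose $M\asymp n$ with $M\ge2n$. Let $m_j=(2^p\varphi_j)_A$. This function is bounded by $Ch^{p-d}$ and supported within $Ch$ of $Ax_j$. By (12), $\sum_jm_j^2\le Ch^{p-d}$ pointwise. By (11) and Cauchy–Schwarz, $\int m_j^2\ge ch^{2p-d}$.

At least $M/2$ cubes are unhit. Given the data and the other signs, their signs are independent and uniform. Symmetry and Khintchine's inequality bound the conditional expectation of $\int|\hat rf_A-q_A|$ below by
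$$c\int\Big(\sum_{j\text{ unhit}}m_j^2\Big)^{1/2}\ge ch^{-(p-d)/2}\sum_{j\text{ unhit}}\int m_j^2\ge ch^{(p-d)/2}.$$
Square this bound and use $h\asymp n^{-1/p}$. ∎

*Proof of Theorem 12(ii).* Choose $M\asymp n^2$ with $M\ge100n^2$, and fix $A$. Partition the latent cube into $O(h^{-d})$ cells of diameter at most $\delta_0h$. By (12), at least $ch^{-d}$ cells contain $J$ or more of the points $Ax_j$, for some odd $J\asymp h^{-(p-d)}$.

Keep a constant fraction of these cells, with centers $u_k$ separated by a large constant multiple of $h$. Then the functions $\vartheta_k(u)=\vartheta((u-u_k)/h)$ have disjoint supports, and the image of each cube meets at most one support. Choose a set $I_k$ of $J$ indices in cell $k$, and let $\sigma_k$ be the majority of $(s_j)_{j\in I_k}$. Consider
$$g_\pm=\frac12\pm\frac14\sum_k\sigma_k\vartheta_k .$$

The corresponding target means are $\frac12\pm\frac14Z$, where
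$$Z=\sum_k\sigma_k\Big(a_k+\sum_jb_{kj}s_j\Big),\qquad a_k=2^p\int_K\vartheta_k(Ax)dx,\qquad b_{kj}=2^p\int\vartheta_k(Ax)\varphi_j(x)dx .$$
The summands over $k$ are independent. We have $|a_k|\le Ch^d$ and $|b_{kj}|\le Ch^p$, with $O(h^{-(p-d)})$ nonzero terms for each $k$. For $j\in I_k$, (11) gives $b_{kj}\ge ch^p$, and Khintchine's inequality gives $\mathbb E\sigma_ks_j\ge(2J)^{-1/2}$. For $j\notin I_k$, $\mathbb E\sigma_ks_j=0$. Hence
$$\mathbb EZ\ge ch^{(p-d)/2},\qquad \operatorname{Var}Z\le Ch^d .$$
Since $p<2d$, it follows that $Z\ge c'h^{(p-d)/2}$ with probability at least $0.9$ for large $n$.

It remains to show that the sign in $g_\pm$ cannot be determined. Let $\mathcal D$ be the source sample. Let $\mathcal O$ consist of the cube indices of the target sample and the signs of the hit cubes. The target sample can be simulated from $\mathcal O$. The marginal laws of $\mathcal D$ and $\mathcal O$ are the same under both hypotheses. So each joint law has Kullback–Leibler divergence $I(\mathcal D;\mathcal O)$ from one common product law.

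Suppose $t\ge1$ cubes of $I_k$ are hit. The set $I_k$ contains $\lfloor J/t\rfloor$ disjoint blocks of size $t$. Their signs are independent, and by symmetry each block carries the same information about $\sigma_k$. That information is therefore at most $(\log2)/\lfloor J/t\rfloor\le2t/J$.

Condition on the source covariates and the target cube indices. The labels then depend on at most $n$ of the $\sigma_k$, selected independently of those indices. The groups $I_k$ are disjoint, and $\mathbb Et\le nJ/M$ for each. Data processing gives
$$I(\mathcal D;\mathcal O)\le2n^2/M\le0.02 .$$
By Pinsker's inequality, the two hypotheses are within total variation $0.2$, so every test has average error at least $0.4$. Consequently $|\hat\psi-\psi|\ge ch^{(p-d)/2}$ with probability at least $0.3$. This holds for every $A$, and $h^{p-d}\asymp n^{-2(1-d/p)}$. ∎
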